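# Selfish Timing in Poisson Ad hoc Networks: How Slots Emerge from Unslotted Aloha

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanawal, Altman and Baccelli showed that an energy price of $1/e$ makes selfish Aloha nodes attain the optimal density of success in a dense Poisson network. Their nodes are given common slots. We remove the slots and let each node choose when to start its packet in a periodic frame. Fading is Rayleigh, interference is averaged over the packet, and nodes do not know each other's positions. Unslotted Aloha is then an inefficient equilibrium. We prove that under logit learning the slots come back by themselves, for every path loss exponent $\beta>2$. The dynamics reach a stable state from almost every start, and as the learning noise vanishes all stable states converge locally to slotted Aloha. This holds when time is discretized finely enough and the frame is either long or a whole number of packets. The price $1/e$ thus remains asymptotically optimal. The noiseless replicator dynamics behave differently. For $\beta\ge4$ we find all their stable states, which are slot schedules with guard times, and compute their exact worst-case efficiency.

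**Keywords:** Game Theory; Aloha; Synchronization; Pricing; Stochastic Geometry; Logit Dynamics; Replicator Dynamics

## I. INTRODUCTION

In the medium access game of Hanawal, Altman and Baccelli [1], each node of a Poisson network decides selfishly whether to transmit, and pays a price for each attempt. When the network is dense enough, the price $1/e$ induces the team optimum. However, the nodes of that game obediently respect common slot boundaries. We ask whether this obedience is needed. If selfish nodes may also choose *when* to transmit, do they create slots on their own?

We work under the following assumptions.

- The nodes form a homogeneous Poisson point process (P.p.p.) and do not know each other's positions.
- Each node either stays silent or sends one packet per frame, at a time of its choice.
- Fading is Rayleigh, and reception depends on the interference averaged over the packet.
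- The price lies in the range where the slotted equilibrium of [1] is mixed.

There is a geometric reason to expect slots. Interferers that overlap a fraction $o$ of a packet do a fraction $o^{2/\beta}$ of the damage of a full overlap. Two half overlaps are therefore worse than one full overlap, and a node gains by aligning with the others. But groups of nodes may align on incompatible boundaries, and the game has many equilibria. The problem is to find those that learning can sustain.

Our results are as follows.

1. Every symmetric equilibrium attains between $(\beta+2)/(2\beta)$ and $1$ times the density of success of the slotted equilibrium. Unslotted Aloha is asymptotically the worst.
2. Under logit learning, for every $\beta>2$, all stable states converge locally to slotted Aloha as the noise vanishes (Theorem 1). This needs a fine clock and a frame that is long or of integer length. The convergence is uniform over such frames.
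3. Under the replicator dynamics, a stable state uses a bounded number of start times per packet duration, however fine the clock. For $\beta\ge4$ the stable states are exactly an explicit family of slot schedules, and this description fails for every $\beta<4$ (Theorem 2).
4. For $\beta\ge4$ we compute the exact worst-case efficiency of these schedules (Theorem 3). It is about $0.793$ at $\beta=4$ and tends to $2/3$ as $\beta\to\infty$.

Both dynamics converge to a stable state from almost every initial state.

**Related Work:** The slotted Poisson model is due to [2]. Błaszczyszyn and Mühlethaler [3], [4] analyzed unslotted Aloha with averaged interference, and the ratio $(\beta+2)/(2\beta)$ is theirs. In their work the timing is prescribed by the protocol. In the Aloha games of [1], [5], [6] the nodes choose access probabilities or powers. To our knowledge, the emergence of slots from selfish timing has not been studied.

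Similar mathematics appears elsewhere. Pigolotti, López and Hernández-García [7] showed by linear analysis and simulation that competing species form clusters when their interaction kernel is not positive definite. Sütő [8] proved that, for a class of range-one potentials, the one-dimensional ground states are towers of particles on a lattice. The comparison with the overlap function in our Proposition 1 is in the same spirit. That result concerns states of least energy, whereas learning can stop at any local minimum. Theorem 1 covers all linearly stable states, with noise.

Second variations were used to prove discreteness of minimizers in [9]. Testing stability against a modulated derivative of the solution is a classical device for elliptic equations, see e.g. [10]. The idea that learning improves the price of anarchy by avoiding unstable equilibria is from Kleinberg, Piliouras and Tardos [11].

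Section II describes the model, and Sections III and IV treat the team problem and the game. Sections V and VI study the two learning rules. Section VII computes the price of anarchy, and Section VIII concludes. Proofs are in the appendices.

## II. MODEL AND SETUP

We use the Poisson bipolar model. Each transmitter has unit power and a receiver at distance $r$. The path loss is $|x|^{-\beta}$ with $\beta>2$, and there is no thermal noise. Fading is Rayleigh, constant over a packet, and independent across packets and links. Put $\delta=2/\beta$. By [2], if the interferers form a P.p.p. of intensity $\lambda'$, the signal to interference ratio exceeds $T$ with probability

$$e^{-\lambda' C},\qquad C=\frac{2\pi}{\beta}\,\Gamma(\delta)\Gamma(1-\delta)\,r^2T^{\delta}. \tag{1}$$

A packet lasts one time unit. Time is discretized into *ticks* $t_j=j/n$, with $n\ge2$. A *frame* has $N$ ticks and length $\ell=N/n\ge3$. A node takes either the action $\emptyset$ (silence) or an action $j\in\mathbb Z_N$, which starts a packet at each time in $t_j+\ell\mathbb Z$. No tick is distinguished from another.

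The nodes have intensity $\ell\lambda$, so there are $\lambda$ transmission opportunities per unit area and time, as in [1]. Their actions are i.i.d., independent of their positions, with a law $p$ that we call the *state*. A packet is received if its signal power exceeds $T$ times the interference averaged over its duration.

The *load* of tick $j$ is $x_j=\ell\lambda Cp_j$, extended periodically to $j\in\mathbb Z$. Let $\mu$ be the measure on $\mathbb R$ with mass $x_j$ at $t_j$, and set

$$\kappa(t)=(1-|t|)_+^{\delta},\qquad h(t)=\sum_{j\in\mathbb Z}\kappa(t-t_j)x_j,\qquad h_j=h(t_j). \tag{2}$$

Thus $h_i=(Kx)_i$, where $K$ is the symmetric $N\times N$ matrix $K_{ij}=\sum_{k\in\mathbb Z}\kappa(t_i-t_j+k\ell)$. Sums with no stated range run over one frame.

**Lemma 1.** A packet started at tick $j$ succeeds with probability $q_j=e^{-h_j}$.

The mean load and the density of success, per unit area and time, are

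$$m=\frac1\ell\sum_jx_j=\lambda C(1-p_\emptyset),\qquad d(p)=\frac1{\ell C}\sum_jx_je^{-h_j}.$$

## III. TIMING CONTROL: THE TEAM CASE

An operator who controls the state cannot do better than slots.

**Proposition 1.** Every state satisfies $d(p)\le1/(eC)$ and

$$\sum_jx_jh_j\ge\ell m^2. \tag{3}$$

If $\ell$ is an integer and $\lambda C\ge1$, the value $1/(eC)$ is attained by putting load $1$ at each integer time.

## IV. TIMING CONTROL: THE NON-COOPERATIVE CASE

Each packet costs $\rho$. As in the goodput game of [1], action $j$ has utility $q_j-\rho$ and silence has utility $0$. Throughout, we assume

$$0<L<\lambda C,\qquad\text{where } L=\log(1/\rho).$$

With the convention $h_\emptyset=L$ and $q_\emptyset=\rho$, every action $a$ has utility $q_a-\rho$. A state is a *symmetric Nash equilibrium* (SNE) if every action it uses has maximal utility.

The slotted equilibrium of [1] puts load $L$ at each integer time. Its density of success is

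$$d_s=\rho L/C,$$

which equals $1/(eC)$ at $\rho=1/e$. We call $d(p)/d_s$ the *efficiency* of $p$.

**Proposition 2.** A state is an SNE if and only if

$$h(t)\ge L\ \text{ for all } t\in\mathbb R,\qquad h_j=L\ \text{ whenever } x_j>0. \tag{4}$$

Every SNE has $p_\emptyset>0$, and its efficiency is $m/L\in[\frac{\beta+2}{2\beta},1]$. There is an SNE with equal loads on all ticks (unslotted Aloha), and its efficiency tends to $\frac{\beta+2}{2\beta}$ as $n\to\infty$.

To select among these equilibria we use two standard population dynamics [12]. Dots denote derivatives in the learning time $s$, which is distinct from the channel time $t$.

**Logit dynamics.** Each node revises its action at rate one. It compares the success probabilities with each other and with the price, making relative errors of order $\tau>0$. This is modelled by the logit rule applied to $\log q_a$:

$$\dot p_a=b_a(p)-p_a,\qquad b_a(p)=\frac{w_a\,q_a^{1/\tau}}{\sum_{a'}w_{a'}\,q_{a'}^{1/\tau}}. \tag{5}$$

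The weights are $w_\emptyset=1$ and $w_j=1/N$, so refining the clock does not by itself favor transmission.

**Replicator dynamics.** This is the rule used in [1]:

$$\dot p_a=p_a(q_a-\bar q),\qquad\bar q=\sum_ap_aq_a. \tag{6}$$

**Definition 1.** A rest point is *stable* if the Jacobian of the dynamics, on the affine hull of the simplex of states, has no eigenvalue with positive real part.

This is a weak requirement, met by every Lyapunov stable rest point in the interior of the simplex.

**Lemma 2.**

(a) Under (5) or (6), every trajectory that starts in the interior of the simplex converges to a rest point. For Lebesgue-almost every start, this rest point is stable.

(b) A stable state of (5) satisfies

$$\nu^\top K\nu+\tau\sum_j\frac{\nu_j^2}{x_j}\ge0\qquad\text{for all }\nu\in\mathbb R^N\text{ with }\sum_j\nu_j=0. \tag{7}$$

(c) A state is stable for (6) if and only if it is an SNE and the restriction of $K$ to the ticks in use is positive semidefinite.

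## V. LOGIT DYNAMICS

Fix $\beta>2$, $\lambda C$ and $\rho$. Call $(\tau,n,\ell)$ *admissible* if $n\ge\tau^{-\beta-3}$ and either $\ell$ is an integer or $\ell\ge n$. The second option covers all sufficiently long frames, so the frame need not suggest any slot length.

**Theorem 1.**

(a) There is $\tau_0>0$, depending only on $\beta,\lambda C,\rho$, such that for every admissible triple with $\tau\le\tau_0$, every stable state of (5) satisfies

$$\sum_i\sum_{j\in\mathbb Z}(t_i-t_j)^2\,\kappa(t_i-t_j)\,x_ix_j\ \le\ \frac{9\tau}{\delta(1-\delta)}\sum_ix_i. \tag{8}$$

(b) Take any sequence of admissible triples with $\tau\to0$, and any stable states of (5) for them. Translate $\mu$ by a uniform random time in $[0,\ell)$. The result converges in law, for the vague topology, to the measure with mass $L$ at each point of $\phi+\mathbb Z$, where $\phi$ is uniform on $[0,1)$. Moreover, $d(p)\to d_s$.

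Part (a) says that colliding packets start within $O(\sqrt\tau)$ of each other, in a mean square weighted by the harm they do. Part (b) says that these groups of packets line up end to end, each carrying the equilibrium load of [1]. The statement is local in time, since the phase may drift slowly along a long frame.

Combining the theorem with Lemma 2(a) and Proposition 1 answers our question.

**Corollary 1.** Let $\lambda C>1$, $\rho=1/e$ and $\epsilon>0$. There is $\tau_\epsilon>0$ such that, for every admissible triple with $\tau\le\tau_\epsilon$, the dynamics (5) converge from almost every start to a state with $d(p)\ge(1-\epsilon)/(eC)$. No state has $d(p)>1/(eC)$.

The proof of Theorem 1 perturbs the start times by a displacement field of period one, or very nearly one. Such a field keeps abutting packets abutting. It therefore avoids the only convex points of $\kappa$, at $\pm1$, and feels only the concavity of $\kappa$. Unless colliding packets are already aligned, this gives an unstable direction.

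## VI. REPLICATOR DYNAMICS

Without noise the nodes still form slots, but they can lock into wasteful ones.

**Definition 2.** A *slot schedule* is a state of the following form. The time axis is partitioned, $\ell$-periodically and at ticks, into slots $[s_k,s_{k+1})$ of lengths $1+g_k$, with *guard times* $0\le g_k<1$. Slot $k$ carries the load $LM(g_k)$, where

$$M(g)=\frac2{1+(1-g)^\delta}.$$

Half of this load starts at $s_k$ and the other half at $s_k+g_k$.

In a slot schedule no packet crosses a slot boundary, and every packet is flush with an end of its slot. Slotted Aloha is the case $g_k\equiv0$.

**Theorem 2.**

(a) For every $\beta>2$, a stable state of (6) uses at most $2\lceil2^{\beta/(\beta-2)}\rceil$ ticks in any half-open interval of length one.

(b) For $\beta\ge4$, the stable states of (6) are exactly the slot schedules in which the guard times $g,g'$ of any two adjacent slots, taken in either order, satisfy

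$$\frac{g^\delta}{1+(1-g)^\delta}+\frac{(1-g)^\delta+(1-g-g')_+^\delta}{1+(1-g')^\delta}\ge1. \tag{9}$$

(c) For every $\beta\in(2,4)$ there are $n$ and $\ell$ for which some stable state of (6) is not a slot schedule.

In particular, unslotted Aloha is unstable as soon as $n$ exceeds the bound in (a).

## VII. PRICE OF ANARCHY

By (4) the utility vanishes at every SNE, so we measure the loss in density of success. For $\beta\ge4$, let $g_*$ be the unique root in $(0,1/2)$ of $g^\delta+(1-2g)^\delta=1$, and put

$$\eta(\beta)=\frac{2}{(1+g_*)\big(1+(1-g_*)^\delta\big)}.$$

**Theorem 3.** Let $\beta\ge4$. For all $n$ and $\ell$, every stable state of (6) has efficiency at least $\eta(\beta)$. The bound is approached by asymptotically stable states, on frames of integer length and with arbitrarily fine clocks. Moreover,

$$\eta(4)=\frac{54}{13(3+\sqrt5)}\approx0.793,\qquad\lim_{\beta\to\infty}\eta(\beta)=\frac23.$$

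Take $\lambda C>1$ and $\rho=1/e$, and define the price of anarchy of a class of states as the supremum of $1/(eC\,d(p))$ over the class and over $n,\ell$. Proposition 2 and Theorems 1 and 3 give the following values.

| Class of states | Price of anarchy | $\beta=4$ | $\beta\to\infty$ |
|---|---|---|---|
| All SNE | $2\beta/(\beta+2)$ | $4/3$ | $2$ |
| Stable for (6), $\beta\ge4$ | $1/\eta(\beta)$ | $\approx1.26$ | $3/2$ |
| Stable for (5), admissible, limit $\tau\to0$ | $1$ | $1$ | $1$ |

## VIII. CONCLUSIONS

In the Poisson goodput game, slots need not be imposed. With small learning noise and a fine clock, selfish nodes create them, and the price of [1] remains asymptotically optimal. Without noise, guard times can persist, and for $\beta\ge4$ we have determined their worst-case cost.

We have not bounded the time needed to converge, and we have not classified the stable states of (6) for $\beta<4$. Our nodes respond to spatially averaged success probabilities. Nodes that learn from their own neighborhoods might form slots with different phases in different regions, and that case remains open.

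## APPENDICES

### Proof of Lemma 1

Since $\ell\ge3$, each node overlaps the tagged packet with at most one of its own. The nodes using different actions form independent Poisson processes. Those that start at $t_i$ have intensity $x_i/C$, and averaging multiplies their power by $o=(1-|t_j-t_i|)_+$. With Rayleigh fading the success probability is a product over these classes. For one class, multiplying the power by $o$ amounts to replacing $T$ by $oT$ in (1). Its factor is therefore $e^{-x_io^\delta}$. ∎

### Proof of Proposition 1

Let $f(u)=\mu((u-1,u])$. Since $\kappa(t)\ge(1-|t|)_+$, we have $h_j\ge\int_{t_j}^{t_j+1}f$. For any bounded $\ell$-periodic $\psi$,

$$\sum_jx_j\int_{t_j}^{t_j+1}\psi=\int_0^\ell f\psi.$$

Taking $\psi=1$ and $\psi=f$ gives $\int_0^\ell f=\ell m$ and $\sum_jx_jh_j\ge\int_0^\ell f^2\ge\ell m^2$. By Jensen's inequality, $e^{-h_j}\le\int_{t_j}^{t_j+1}e^{-f}$. Hence

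$$\sum_jx_je^{-h_j}\le\int_0^\ell fe^{-f}\le\ell/e.$$

With load $1$ at each integer, $h=1$ at the integers and equality holds. ∎

### Proof of Proposition 2

The function $\kappa$ is strictly concave on $[-1,1]$ and vanishes outside. Since $\pm1$ are ticks, $h$ is concave between consecutive ticks.

A state is an SNE exactly when the actions it uses minimize $h_a$. The used ticks then have $h_j\le L$, so (3) gives $m\le L<\lambda C$. Hence $p_\emptyset>0$ and the minimum of $h_a$ equals $L$. This is (4) at the ticks, and concavity extends it to $\mathbb R$. The converse is immediate.

At an SNE, $d(p)=\rho m/C$, so the efficiency is $m/L$. Integrating $h\ge L$ over a frame and using $\int\kappa=2/(1+\delta)$ gives $m/L\ge(1+\delta)/2=(\beta+2)/(2\beta)$.

Finally, the constant loads $x_j=L/\sum_{k\in\mathbb Z}\kappa(k/n)$ have $m\le L$ and satisfy (4). For them $m/L\to1/\int\kappa$ as $n\to\infty$. ∎

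### Proof of Lemma 2

Let

$$E(p)=\frac{\ell\lambda C}2\sum_{i,j}K_{ij}p_ip_j+Lp_\emptyset.$$

Then $\partial E/\partial p_a=h_a$. The Hessian $H$ of $E$ is $\ell\lambda CK$ bordered by zeros.

*Convergence.* We use the following consequence of the Łojasiewicz inequality [13]. Let $f$ be real analytic on an open set, and let $y(s)$ be a $C^1$ curve in a compact subset. Suppose that, for some $c>0$,

$$\tfrac{d}{ds}f(y)\le-c|\nabla f(y)|^2\quad\text{and}\quad c|\dot y|\le|\nabla f(y)|.$$

Then $y(s)$ converges.

For (6), take $y_a=\sqrt{p_a}$ and $f(y)=E\big((y_a^2/|y|^2)_a\big)$. With variances and covariances taken under $p$,

$$|\nabla f|^2=4\operatorname{Var}(h),\qquad|\dot y|^2=\tfrac14\operatorname{Var}(q),\qquad\dot f=\operatorname{Cov}(h,q).$$

Since $q=e^{-h}$ and $0\le h\le\ell\lambda C$, we have $\operatorname{Var}(q)\le\operatorname{Var}(h)$ and $\operatorname{Cov}(h,q)\le-e^{-\ell\lambda C}\operatorname{Var}(h)$. So the criterion applies.

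For (5), the $b_a$ are bounded below, so the trajectory stays in a compact subset of the open simplex. There take $f=E+\tau\sum_ap_a\log(p_a/w_a)$. Its gradient along the simplex is the projection of the vector $\tau\log(p_a/b_a)$, so $|\nabla f|\le c'|\dot p|$ for some $c'$. Also

$$\dot f=-\tau\sum_a(p_a-b_a)\log(p_a/b_a)\le-\tau|\dot p|^2,$$

which implies $\tau|\dot p|\le|\nabla f|$. The criterion applies again. In both cases the limit is a rest point.

*Unstable limits.* Cut off the vector field far from the simplex, so that its time-one map $\Theta$ is a diffeomorphism of the affine hull. By the center-stable manifold theorem [14, Thm. III.7], every unstable rest point has a neighborhood in which the points whose forward orbits never leave it lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the unstable rest points. An orbit converging to an unstable point therefore starts in a countable union of preimages of null sets under powers of $\Theta$. This union is null, which proves (a).

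*Jacobians.* Let $p$ be a rest point, $V$ the tangent space of the face spanned by its support, and $G=\operatorname{diag}(p)-pp^\top$. The matrix $G$ maps into $V$, kills $V^\perp$, and is positive definite on $V$. Hence, for symmetric $Q$, the map $-GQ$ on $V$ has real eigenvalues. It has a positive one exactly when the form $Q$ takes a negative value on $V$.

A rest point of (5) is interior, and its Jacobian is

$$-\tau^{-1}GH-I=-\tau^{-1}G\big(H+\tau\operatorname{diag}(1/p)\big)\quad\text{on }V.$$

Evaluating the form in parentheses on vectors with zero $\emptyset$-coordinate gives (b).

For (6) the Jacobian is block triangular. Each unused action contributes the eigenvalue $q_a-\bar q$, and these are all nonpositive exactly when $p$ is an SNE. At an SNE the remaining block is $-\rho GH$ on $V$. Since $p_\emptyset>0$, the tick coordinates of a vector in $V$ are arbitrary on the used ticks. This gives (c). ∎

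### Proof of Theorem 1

Throughout, $\tau$ is small in terms of $\beta,\lambda C,\rho$ only, and constants depend only on these.

*Step 1: a priori bounds.* The equation $p=b(p)$ gives

$$h_j=L'-\tau\log(nx_j),\qquad L'=L+\tau\log(\lambda C-m). \tag{10}$$

The numbers $nx_j$ have mean $m$. So (3), (10) and Jensen's inequality give $m\le L'-\tau\log m$. It follows that $m\le L+\tau\log(\lambda C/L)$. Thus $\lambda C-m$ is bounded away from zero, and $L'=L+O(\tau)$.

Let $I$ be an interval of length $\theta\le1/2$. Every tick in $I$ has $h_j\ge(1-\theta)^\delta\mu(I)$. If this lower bound exceeds $L'$, then (10) gives $x_j<1/n$ throughout $I$. Therefore

$$\mu(I)\le\max\{L'(1-\theta)^{-\delta},\ \theta+1/n\}. \tag{11}$$

In particular, every interval of length $3$ has mass at most a constant $R$. Since $|\kappa(t)-\kappa(t')|\le|t-t'|^\delta$, we get $|h(t)-h(t')|\le R|t-t'|^\delta$ for $|t-t'|\le1$.

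Let $\bar x=\max_jx_j$. By (10), every tick within distance $\tau^{\beta/2}$ of a maximizing tick has load at least $e^{-R}\bar x$. There are at least $n\tau^{\beta/2}$ such ticks, so

$$n\bar x\le Re^R\tau^{-\beta/2}.$$

Inserting this in (10), and using the concavity of $h$ between ticks, gives

$$h(t)\ge L-O(\tau\log(1/\tau))\qquad\text{for all }t\in\mathbb R. \tag{12}$$

Put $u_j=\log(x_{j+1}/x_j)=-(h_{j+1}-h_j)/\tau$. As $\kappa$ has total variation $2$, we have $|u_j|\le2\bar x/\tau$. Since $n\ge\tau^{-\beta-3}$, we have $2\bar x/\tau\le2Re^R\tau^{1/2}n^{-1/2}$. Hence

$$|u_j|\le n^{-1/2}\qquad\text{and}\qquad\bar x\le\tau. \tag{13}$$

*Step 2: the test vector.* Let $\gamma=\lfloor\ell\rfloor/\ell$. Then $\gamma\ge3/4$, and admissibility gives $1-\gamma\le1/n$. The sequence $v_j=e^{2\pi\mathrm i\gamma t_j}$ is $N$-periodic. Set

$$\nu_j=v_{j+1}x_{j+1}-v_jx_j,\qquad\xi_j=x_{j+1}-x_j.$$

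The vector $\nu$ has zero sum. Apply (7) to its real and imaginary parts, then to those of its shift by one tick, and average. Since $K$ commutes with the shift,

$$0\le\nu^*K\nu+\frac\tau2\sum_j|\nu_j|^2\Big(\frac1{x_j}+\frac1{x_{j+1}}\Big). \tag{14}$$

We have $|\nu_j|^2=\xi_j^2+4\sin^2(\pi\gamma/n)x_jx_{j+1}$. So the last term of (14) equals

$$\tau\sum_j\xi_j\sinh u_j+4\tau\ell m\sin^2(\pi\gamma/n).$$

Let $D(t)=\kappa(t+\frac1n)-2\kappa(t)+\kappa(t-\frac1n)$ and $t_{ij}=t_i-t_j$. Summation by parts gives

$$\nu^*K\nu=-\sum_i\sum_{j\in\mathbb Z}D(t_{ij})\cos(2\pi\gamma t_{ij})x_ix_j,\qquad\xi^\top K\xi=-\sum_i\sum_{j\in\mathbb Z}D(t_{ij})x_ix_j.$$

Hence $\nu^*K\nu=\xi^\top K\xi-W$, where

$$W=-2\sum_i\sum_{j\in\mathbb Z}D(t_{ij})\sin^2(\pi\gamma t_{ij})\,x_ix_j.$$

On the other hand, $\xi^\top K\xi=\sum_j\xi_j(h_{j+1}-h_j)=-\tau\sum_j\xi_ju_j$. So (14) implies

$$W\le\tau\sum_j\xi_j(\sinh u_j-u_j)+\frac{4\pi^2\tau\ell m}{n^2}.$$

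For $|u_j|\le1$ we have $|\xi_j|\le2x_j|u_j|$ and $|\sinh u_j-u_j|\le|u_j|^3/5$. By (13),

$$W\le(1+4\pi^2)\,\tau\ell m/n^2. \tag{15}$$

*Step 3: concavity.* We bound $W$ from below. Terms with $t_{ij}=0$ or $|t_{ij}|>1$ vanish.

For a tick $0<t<1$, the binomial series gives

$$D(t)=2\sum_{k\ge1}\binom\delta{2k}(1-t)^{\delta-2k}n^{-2k}\le-\delta(1-\delta)(1-t)^{\delta-2}n^{-2},$$

because all the coefficients are negative. The inequality $\sin\pi z\ge\pi z(1-z)$ on $[0,1]$ gives $\sin(\pi\gamma t)\ge\pi\gamma t(1-t)$. Since $2\gamma^2\ge1$, we obtain

$$-2D(t)\sin^2(\pi\gamma t)\ge\pi^2\delta(1-\delta)\,n^{-2}\,t^2\kappa(t).$$

The same holds for $-1<t<0$ by symmetry.

At $t=\pm1$ we have $D=n^{-\delta}\le1$ and $\sin^2(\pi\gamma)\le\pi^2/n^2$. By (13), these terms contribute at least $-4\pi^2\tau\ell m/n^2$ to $W$.

Let $\Sigma$ be the left side of (8). With (15), we get $\pi^2\delta(1-\delta)\Sigma\le(1+8\pi^2)\tau\ell m$. This proves (a).

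*Step 4: the limit.* Let $\tilde\mu$ be the random translate of $\mu$. It is stationary, and it lies in the vaguely compact set of measures that give mass at most $R$ to every open interval of length $3$. On this set, $\kappa*\mu(t)$ is jointly continuous in $(t,\mu)$. Let $\mu_\infty$ be a limit in law along a subsequence. It is stationary, and almost surely it has three properties.

1. $\kappa*\mu_\infty\ge L$ everywhere, by (12).
2. Every atom has mass at most $L$. This follows from (11) for open intervals, on letting $\theta\to0$ after passing to the limit.
3. No two points of its support are at a distance in $(0,1)$.

To see property 3, take a continuous $\psi\ge0$ with compact support and integral $1$. By (a),

$$\mathbb E\iint\psi(t)(t-t')^2\kappa(t-t')\,\tilde\mu(dt)\tilde\mu(dt')=\Sigma/\ell\to0.$$

The integral is a bounded continuous function of the measure, so it vanishes almost surely for $\mu_\infty$. Countably many choices of $\psi$ cover the line.

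By properties 1 and 3, $\mu_\infty$ is a nonzero sum of atoms at mutual distances at least $1$. Let $z$ be an atom. If $z+1$ were not an atom, then for $t$ slightly larger than $z$ we would have $\kappa*\mu_\infty(t)\le L\kappa(t-z)<L$, contradicting property 1. The same argument applies to $z-1$. So the support is $z+\mathbb Z$. Each atom has mass $L$ by properties 1 and 2, and stationarity makes the phase uniform.

All subsequential limits thus coincide. Finally,

$$C\,d(p)=\mathbb E\int\psi(t)\,e^{-\kappa*\tilde\mu(t)}\,\tilde\mu(dt)\ \longrightarrow\ Le^{-L}=Cd_s,$$

again by bounded continuity. ∎

### Proof of Theorem 2

Let $S\subset\mathbb R$ be the periodic set of ticks used by a stable state. By Lemma 2(c), condition (4) holds. Call $[z,z+1]$ a *bond* if both its ends are in $S$.

*Every point of $S$ is an end of a bond.* Suppose $z\in S$ and $z\pm1\notin S$. Near $z$, the function $h$ is a nonempty sum of terms $x_j\kappa(\cdot-t_j)$ with $x_j>0$ and $|z-t_j|<1$. It is therefore strictly concave near $z$. But by (4), $h$ has a minimum at $z$, a contradiction.

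*Overlapping bonds.* Suppose, after a translation, that $[0,1]$ and $[u,1+u]$ are bonds with $0<u<1$. Put $A=(1-u)^\delta$. Let $\nu$ take the values $A,-1,1,-A$ at the points $0,u,1,1+u$. As $\ell\ge3$, only consecutive points among these interact, and

$$\nu^\top K\nu=2(1-A^2-u^\delta).$$

Stability therefore requires

$$u^\delta+(1-u)^{2\delta}\le1. \tag{16}$$

(a) Since $(1-u)^{2\delta}\ge1-2u$, (16) gives $u^\delta\le2u$, that is, $u\ge2^{-\beta/(\beta-2)}$. So the left ends of bonds are at least this far apart, and the same is true of the right ends. This proves (a).

(b) If $\delta\le1/2$, then $u^\delta>u$ and $(1-u)^{2\delta}\ge1-u$, so (16) is impossible. The bonds therefore have disjoint interiors. No point of $S$ lies inside a bond or inside the gap between two consecutive bonds.

A gap cannot have length $1$, since it would be a bond. Nor can it be longer than $1$. In that case its left end would have load $L$ by (4), and $h$ would be less than $L$ just to the right of it. So every gap has a length $g\in[0,1)$.

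If $g=0$, the gap is a single tick, with load $L$. If $g>0$, its two ends interact only with each other, and (4) gives each of them the load $L/(1+(1-g)^\delta)$. Taking each gap together with the next bond as a slot, we see that the state is a slot schedule.

Conversely, consider any slot schedule. It has $h=L$ on $S$. The restriction of $K$ to $S$ is block diagonal, with blocks $(1)$ or $\left(\begin{smallmatrix}1&A\\A&1\end{smallmatrix}\right)$ where $0<A<1$, so it is positive definite. The schedule is thus stable exactly when $h\ge L$ everywhere.

On $[s_k,s_k+g_k]$ this holds by concavity. Translate the next interval $[s_k+g_k,s_{k+1}]$ to $[0,1]$, and write $g=g_k$ and $g'=g_{k+1}$. On this interval,

$$\frac{h(t)}L=\frac{(1-t)^\delta+(1-g-t)_+^\delta}{1+(1-g)^\delta}+\frac{t^\delta+(t-g')_+^\delta}{1+(1-g')^\delta}.$$

This function equals $1$ at both ends and is concave between the points $0,\ 1-g,\ g',\ 1$. The conditions $h(1-g)\ge L$ and $h(g')\ge L$ are (9) in its two orders.

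(c) Let $\delta>1/2$. Choose a rational $g$ so close to $1$ that $g^\delta+(1-g)^{2\delta}<1$. Take $\ell=3+g$ and $n$ with $ng$ an integer. Every slot schedule has $h=L$ on its support, so

$$E=L-\frac{L}{2\ell\lambda C}\sum_jx_j.$$

A schedule on this frame has either three slots with guard times summing to $g$, or two slots with guard times summing to $1+g$. The function $M$ is convex, with $M(0)=1$ and $M(1)=2$. So in both cases $\sum_jx_j\le L(2+M(g))$.

Equality holds for the guard times $(g,0,0)$, which therefore minimize $E$ among slot schedules. But this schedule violates (9), by the choice of $g$. It is not an SNE, so it does not minimize $E$ on the simplex. Hence no slot schedule does.

A minimizer of $E$ on the simplex is an SNE by the first order conditions. By the second order conditions and Lemma 2(c), it is stable. ∎

### Proof of Theorem 3

Here $\delta\le1/2$. Let $F(g)=1-g^\delta-(1-2g)^\delta$ on $[0,1/2]$. It is strictly convex, with $F(0)=0$, $F(4/9)\le0$ and $F(1/2)>0$. So it has a unique root $g_*$ in $(0,1/2)$, and $F<0$ on $(0,g_*)$. Also $g_*\ge4/9$, which gives

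$$(1-2g_*)^\delta=1-g_*^\delta\le1/3. \tag{17}$$

If $\beta=4$, then $g_*=4/9$. By (17), $g_*\to1/2$ as $\beta\to\infty$. This gives the stated values of $\eta=M(g_*)/(1+g_*)$.

For $g\le1/2$ we have $(1-g)^\delta>2/3$. Together with $4/9\le g_*<1/2$, this gives $2/3<\eta<54/65$.

By Theorem 2, a stable state is a slot schedule, and its efficiency is $\sum_kM(g_k)/\sum_k(1+g_k)$. It suffices to prove that adjacent guard times $g_1,g_2$ satisfy

$$M(g_1)+M(g_2)\ge\eta\,(2+g_1+g_2), \tag{18}$$

and then to sum around the frame. Write

$$A_i=(1-g_i)^\delta,\quad B_i=g_i^\delta,\quad Z=(1-g_1-g_2)_+^\delta,\quad\bar g=\tfrac12(g_1+g_2),\quad\Delta=(A_1-A_2)^2.$$

*Step 1: the equilibrium constraint.* The two forms of (9) can be written as

$$1-B_1-Z\le(A_1+Z)\frac{A_1-A_2}{1+A_2},\qquad1-B_2-Z\le(A_2+Z)\frac{A_2-A_1}{1+A_1}.$$

One of the right sides is nonpositive and $B_i<1$, so $Z>0$. Hence $\bar g<1/2$. Adding the two inequalities and using $Z\le A_1A_2$ gives

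$$2-B_1-B_2-2Z\le\Delta\,\frac{1+A_1+A_2+Z}{(1+A_1)(1+A_2)}\le\Delta.$$

Since $B_1+B_2\le2\bar g^\delta$, we conclude that $2F(\bar g)\le\Delta$.

*Step 2: the gain from unequal guard times.* Let $\tilde A=(A_1+A_2)/2$ and $\bar A=(1-\bar g)^\delta$. Then

$$M(g_1)+M(g_2)=\frac4{1+\tilde A}+\frac{\Delta}{(1+A_1)(1+A_2)(1+\tilde A)}\ge\frac4{1+\tilde A}+\frac\Delta8.$$

The function $(1-g)^{2\delta}$ is concave, so $\bar A^2\ge(A_1^2+A_2^2)/2=\tilde A^2+\Delta/4$. Hence $\bar A-\tilde A\ge\Delta/8$, and

$$\frac4{1+\tilde A}\ge\frac4{1+\bar A}+\frac\Delta8=2M(\bar g)+\frac\Delta8.$$

With Step 1, this gives

$$\tfrac12\big(M(g_1)+M(g_2)\big)\ge M(\bar g)+\tfrac14F(\bar g)_+.$$

*Step 3: one variable.* To obtain (18), it remains to show that $M(g)+\frac14F(g)_+\ge\eta(1+g)$ on $[0,1/2)$. Equality holds at $g_*$. With $A=(1-g)^\delta$,

$$M'(g)=\frac{2\delta}{1-g}\cdot\frac A{(1+A)^2}\le\delta<\eta.$$

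This proves the inequality for $g\le g_*$.

For $g\ge g_*$, it is enough to show that $M'+F'/4\ge\eta$. By convexity, (17) and $g_*\ge4/9$,

$$F'(g)\ge2\delta(1-2g_*)^{\delta-1}-\delta g_*^{\delta-1}\ge2\delta\,3^{1/\delta-1}-\delta(9/4)^{1-\delta}\ge2\delta\,3^{1/\delta-1}-\tfrac34.$$

The last expression is decreasing in $\delta\in(0,1/2]$.

- If $\delta\le1/3$, then $F'\ge21/4$, so $F'/4>1>\eta$.
- If $1/3\le\delta\le1/2$, then $F'\ge9/4$. Also $g\ge4/9$ and $A>2/3$, so $M'\ge\frac23\cdot\frac95\cdot\frac6{25}=0.288$. Hence $M'+F'/4>0.85>54/65>\eta$.

This proves (18).

*Step 4: sharpness.* Take a rational $g\in(0,g_*)$. Let $\ell\ge3$ be an integer that is a multiple of $1+g$, and let $n$ be any multiple of the denominator of $g$. Consider the slot schedule with all guard times equal to $g$.

Condition (9) reads $F(g)\le0$, and it holds strictly. By the concavity properties in the proof of Theorem 2(b), $h>L$ at every unused tick. The restriction of $K$ to the used ticks is positive definite. So all the eigenvalues found in the proof of Lemma 2 are negative, and the state is asymptotically stable. Its efficiency is $M(g)/(1+g)$, which tends to $\eta$ as $g\uparrow g_*$. ∎
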